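# A (2+ε)-Approximation for the Multi-Budgeted Steiner Network Problem with Edge Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Steiner Network problem, also called Survivable Network Design (SND), with $k$ linear budgets. With a single objective, Jain's algorithm achieves factor 2. With $k$ objectives the best published factor is $k$, which is also the integrality gap of the natural LP. We show that the loss is avoidable when edges may be bought in several copies. For arbitrary requirements and nonnegative lengths, we find a Steiner network that exceeds no budget by more than a factor $2+\varepsilon$, provided that a network within the budgets exists. The algorithm is deterministic and runs in time $g(k,\varepsilon)\cdot N^{O(1)}$ on inputs of size $N$, for a computable function $g$.

The main tool is a characterization of the extreme points of the budgeted LP: either some coordinate is nearly $1/2$ or larger, or few edges of the support split the instance into independent halves. This also gives an algorithm that is polynomial in $k$ and respects arbitrary limits on the number of copies. It keeps all budgets within $2+\varepsilon$, and its output needs at most $O(k\log k/\varepsilon^4)$ new links to become feasible. The dependence of this number on $k$ is optimal up to the logarithm.

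## 1 Introduction

A fault-tolerant network is rarely judged by one number. Its links consume money, energy and spectrum, and different owners may pay for different links. This raises a basic question: *must the quality of the networks that we can compute deteriorate with every resource that we add to the model?*

We are given an undirected graph $G=(V,E)$, an integer requirement $r(a,b)\ge 0$ for each pair of vertices, and a bound $u_e\in\{1,2,\dots,\infty\}$ for each edge. A pair with positive requirement is a *demand*, and its ends are *terminals*. A *Steiner network* is a multiset $F$ of edges, with at most $u_e$ copies of $e$, that contains $r(a,b)$ edge-disjoint paths between every $a$ and $b$. When all $u_e=\infty$ we speak of SND *with edge duplication*. This version contains Steiner tree, Steiner forest and the edge-connected spanning multi-subgraph problems.

**Definition 1 (Multi-budgeted SND).** *We are also given $k\ge2$ length functions $\ell_j:E\to\mathbb Q_{\ge0}$ and budgets $L_j$. Every copy of an edge is charged. A $\rho$-approximation algorithm returns a Steiner network $F$ with $\ell_j(F)\le\rho L_j$ for all $j$, whenever some Steiner network respects all the budgets.*

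Let $\delta(S)$ be the set of edges with exactly one end in $S$, and let $r(S)$ be the largest requirement of a pair separated by $S$. The natural relaxation is

$$x(\delta(S))\ge r(S)\quad(S\subseteq V),\qquad \ell_j(x)\le L_j\quad(j\le k),\qquad 0\le x\le u. \tag{1}$$

Without the budgets, Jain [11] proved that every nonzero extreme point has a coordinate of value at least $1/2$. Rounding such coordinates repeatedly gives his 2-approximation. Budget constraints create new extreme points, and all their coordinates can be as small as $1/k$.

### 1.1 Generalizations of the SND problem

Iterative rounding tolerates constraints that are local to a vertex, such as degree bounds [14] and weighted degree bounds [6]. Global budgets have been harder. Krysta [12] obtained a $(3,3)$ bi-criteria algorithm for a cost function and one budget. Laddha, Singh and Vempala [13] obtained factor $k$ for $k$ length functions and showed that this is the gap of the natural LP.

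Stamoulis [20], whose paper is our starting point, sought guarantees that do not depend on the number of budgets. He states an $(f+2,f+2)$ bound for metric instances in which each edge belongs to at most $f$ budgets. We make no metric assumption and do not use that result. For general lengths the frequency $f$ does not help, since subdividing every edge $k-1$ times makes $f=1$.

For fixed $k$, approximation schemes are known for paths, spanning trees and matchings [18, 8]. For unbounded $k$, logarithmic factors are known for spanning trees [4]. Taziki and Vakilian [21] recently obtained $O(\log k)$ for connectivity augmentation and $O(\log r\log k)$ for $r$-edge-connected spanning subgraphs. They report $k$ as the best factor known for general network design.

Even a single path is difficult when $k$ is unbounded. It has an $O(\log n\log k)$-approximation in quasi-polynomial time [15]. Carlson, Makarychev and Mosenzon [3] proved hardness $\tilde\Omega(\log^2 n)$ under the assumption

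$$\mathrm{NP}\not\subseteq\textstyle\bigcap_{\zeta>0}\mathrm{DTIME}(2^{n^\zeta}). \tag{2}$$

Their instances are two-terminal series-parallel, so the result applies to undirected graphs. Under (2), a constant factor for SND therefore requires time superpolynomial in $k$.

### 1.2 Our Contribution

Our main result recovers Jain's factor, up to $\varepsilon$, in time that is fixed-parameter tractable in $k$. Throughout, $N$ is the input size and $0<\varepsilon<1$.

**Theorem 1.** *Multi-budgeted SND with edge duplication has a deterministic $(2+\varepsilon)$-approximation algorithm with running time $g(k,\varepsilon)\cdot N^{O(1)}$, where $g$ is computable and the exponent is an absolute constant. The requirements are arbitrary and may be given in binary.*

Our second result allows arbitrary bounds $u_e$, including $u_e=1$, and is polynomial in $k$. It relaxes feasibility by a number of links that depends on neither the graph nor the requirements.

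**Theorem 2.** *Suppose that (1) is feasible. In time polynomial in $N$ and $1/\varepsilon$ we can find a multiset $F$ that respects the bounds $u_e$ and has $\ell_j(F)\le(2+\varepsilon)L_j$ for all $j$. We can also find $O(k\log k/\varepsilon^4)$ new links, not necessarily edges of $G$, such that $F$ and these links together satisfy all requirements.*

Proposition 1 below shows that $\Omega(k)$ links can be necessary.

The proof of Theorem 2 starts from the fractional charging scheme of Nagarajan, Ravi and Singh [17], which is also the tool of [20]. With $K$ side constraints the scheme no longer yields a contradiction. Instead it yields a balanced separator of $O(K/\varepsilon)$ support edges, formed by tight cuts. We replace these edges by fictitious ones and continue on independent smaller instances. Fictitious capacity has been used in other forms by Frank [5] and by Hershkowitz, Klein and Zenklusen [10].

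For Theorem 1 we restructure an optimal solution so that fictitious links are needed only in regions of small diameter, where they are cheap to build. The regions communicate through a bounded number of paths, and we solve them one at a time. This step uses prize-collecting clustering [2], splitting-off [16], portals in the spirit of [1], and the description of a subnetwork by its terminal cut values [9].

### 1.3 Applications

**Cloud computing.** A backbone is often leased from a few providers, each with a spending limit, and several channels can be leased along one link. Corollary 1 approximates the total cost and all the limits within $2+\varepsilon$.

**Fair and robust design.** If $k$ groups or scenarios price the links differently, a search over a common budget approximates the worst price within $2+\varepsilon$. With edge duplication, this replaces the factor $k$ of [13], in fixed-parameter rather than polynomial time.

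## 2 Characterization of Extreme Point Solutions

Write $d_F(S)$ for the number of edges of $F$ in $\delta(S)$. A set function $h$ is *weakly supermodular* if, for all $A,B$,

$$h(A)+h(B)\le\max\{h(A\cap B)+h(A\cup B),\ h(A\setminus B)+h(B\setminus A)\}. \tag{3}$$

**Definition 2.** *A requirement function on $R$ is a weakly supermodular $h:2^R\to\mathbb Z$ with $h(\emptyset)=0$ and $h(S)=h(R\setminus S)$. A part consists of a set $R$, a set of edges on $R$ and a requirement function $h$ on $R$. A vector $x\ge0$ covers $h$ if $x(\delta(S))\ge h(S)$ for all $S$, and $S$ is tight if equality holds.*

The function $r(S)$ is a requirement function [11]. We access $h$ through an *oracle* that maximizes $h(S)-y(\delta(S))-\mu(S)$, given nonnegative weights $y$ on vertex pairs and arbitrary vertex weights $\mu$. For $r(S)$ this takes $O(|V|^2)$ minimum cut computations. The oracle lets us solve all LPs below by the ellipsoid method.

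**Lemma 1.** *Property (3) is preserved by each of the following operations:*

1. *subtracting a cut function, or subtracting $\mu(S)$ for vertex weights $\mu\ge0$;*
2. *contracting a set of vertices;*
3. *projecting to a subset $U$, that is, passing to $Z\mapsto\max\{h(S):S\cap U=Z\}$;*
4. *symmetrizing, that is, passing to $S\mapsto\max\{h(S),h(R\setminus S)\}$.*

*Proof.* The functions subtracted in item 1 satisfy the reverse of both alternatives in (3). Contraction and projection commute with $\cap$, $\cup$ and $\setminus$. Complementing one of $A,B$ exchanges the two alternatives, up to complements, which gives item 4. ∎

**Lemma 2 (Jain [11]).** *Let $x$ cover a requirement function $h$.*

1. *There is a laminar family of tight sets whose cut vectors, restricted to the support of $x$, are linearly independent and span those of all tight sets.*
2. *For any costs $c\ge0$ we can find in polynomial time an integral cover $F\le\lceil x\rceil$ with $c(F)\le2c(x)$.*

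In item 2, coordinates above 1 are handled by first buying $\lfloor x\rfloor$.

Fix numbers $c(e)\ge0$. The *weight* of a vertex set, or of a part, is the sum of $c(e)x_e$ over the edges inside it.

**Theorem 3.** *Let $0<\gamma<1/2$, and consider parts with disjoint edge sets. Let $x$ be an extreme point of the polytope of vectors $0\le x\le1$ that cover every part and satisfy $K$ further linear inequalities. Then one of the following holds:*

1. *some edge has $x_e>1/2-\gamma$;*
2. *every part has a collection of disjoint tight sets, each with at most half of the weight of that part, such that in total at most $K/(2\gamma)$ support edges lie inside none of these sets.*

*Proof.* Assume that $x_e\le1/2-\gamma$ for all $e$. For each part take the laminar family $\mathcal L$ of Lemma 2, and let $\kappa$ be the number of its support edges minus $|\mathcal L|$. Since $x$ is an extreme point and no bound $x_e\le 1$ is tight, these numbers sum to at most $K$. It therefore suffices to treat one part and leave out at most $\kappa/(2\gamma)$ edges.

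Let $W$ be a minimal member of $\mathcal L\cup\{R\}$ with more than half of the weight. If the weight is zero, let $W=R$. Our collection consists of the children of $W$ and, if $W\ne R$, the set $R\setminus W$. These sets are disjoint and tight, and each has at most half of the weight. Let $X$ be the set of support edges inside none of them.

Replace each member of $\mathcal L$ that contains $W$ by its complement. The new family $\mathcal L'$ is laminar and has the same cut vectors. Its maximal members are exactly the sets in our collection.

Give every support edge one unit of charge. For each of its ends, $e$ passes $x_e$ to the smallest member of $\mathcal L'$ containing that end. It passes $1-2x_e$ to the smallest member containing both ends. Charge without a recipient is lost.

Let $S\in\mathcal L'$ have children $S_1,\dots,S_p$, and let $E_S$ be the set of support edges inside $S$ but inside no child. Checking each edge shows that $S$ receives

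$$|E_S|+x(\delta(S))-\sum_i x(\delta(S_i))=|E_S|+h(S)-\sum_i h(S_i),$$

which is an integer. If $S$ received nothing, its cut vector would be the sum of those of its children, contradicting independence. So every member receives at least 1, and at most $\kappa$ units are lost. Each edge of $X$ loses at least $1-2x_e\ge2\gamma$. Hence $|X|\le\kappa/(2\gamma)$. ∎

The sets can be found in polynomial time. A maximal laminar family of tight sets contains a family as in Lemma 2 [11], and it can be built greedily with the oracle: large weights $y$ contract sets, and large weights $\mu$ force vertices in or out.

The next lemma shows that tight sets separate a part into independent parts. We say that $(F,m)$ *covers* $h$, for a vector $m:R\to\mathbb Z_{\ge0}$, if

$$d_F(S)+m(S)\ge h(S)\qquad\text{for all }S\subseteq R.$$

Fix any vertex $z$, and add $m(v)$ links from each $v\neq z$ to $z$. Then $F$ and these links cover every set avoiding $z$, and by symmetry they cover $h$.

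**Lemma 3.** *Let $0\le x\le1$ cover a requirement function $h$ on $R$, and let $U_1,\dots,U_p\subsetneq R$ be disjoint tight sets. Let $X$ be the set of support edges inside no $U_i$, and let $m(v)$ be the number of edges of $X$ at $v$. There are requirement functions $h_i$ on $U_i$ such that:*

1. *the restriction of $x$ to the edges inside $U_i$ covers $h_i$;*
2. *if $(F_i,m_i)$ covers $h_i$ for each $i$, then $(\bigcup_iF_i,\ m+\sum_i m_i)$ covers $h$;*
3. *an oracle call for $h_i$ takes four oracle calls for $h$.*

*Proof.* For $Z\subseteq U_i$ put

$$h_i^0(Z)=\max\{h(Z),\ h(U_i\setminus Z)-h(U_i)\},$$

and let $h_i$ be the symmetrization on $U_i$ of $h_i^0(Z)-m(Z)$. By symmetry, $h(U_i\setminus Z)=h(Z\cup(R\setminus U_i))$. Thus $h_i^0$ arises by contracting $R\setminus U_i$ to one vertex, subtracting the weight $h(U_i)\ge0$ at that vertex, and projecting to $U_i$. By Lemma 1, $h_i$ is weakly supermodular. It is a maximum of four terms, which gives item 3.

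Let $x_i(Z)$ be the $x$-value of the edges between $Z$ and $U_i\setminus Z$. We have $h(Z)\le x_i(Z)+m(Z)$. Since $U_i$ is tight, we also have

$$h(U_i\setminus Z)-h(U_i)\le x(\delta(U_i\setminus Z))-x(\delta(U_i))\le x_i(Z).$$

This proves item 1, and also that $h_i(\emptyset)=0$.

For item 2, fix $S=S_0$ and apply (3) to $S_{i-1}$ and $U_i$, for $i=1,\dots,p$.

- If the first alternative holds, put $S_i=S_{i-1}\cup U_i$ and record $i$ in a set $I$. Then $h(S_{i-1})\le h(S_i)-h(U_i)+h_i^0(S\cap U_i)$.
- Otherwise put $S_i=S_{i-1}\setminus U_i$. Then $h(S_{i-1})\le h(S_i)+h_i^0(S\cap U_i)$.

With $A=S\setminus\bigcup_iU_i$ we have $S_p=A\cup\bigcup_{i\in I}U_i$. Hence

$$h(S_p)\le x(\delta(S_p))\le m(A)+\sum_{i\in I}h(U_i).$$

Adding these inequalities gives

$$h(S)\le m(A)+\sum_i h_i^0(S\cap U_i)\le m(S)+\sum_i h_i(S\cap U_i),$$

and item 2 follows. ∎

## 3 A Polynomial Time Algorithm with Few Missing Links

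We scale every budget to 1. A zero budget is handled by deleting the edges that use it. We write $\ell(F)\in\mathbb R^k$ for the vector of lengths, and $\mathbf 1$ for the all-ones vector. From now on,

$$c(e)=\sum_j\ell_j(e),\qquad 0<\gamma\le\tfrac1{20},\qquad \eta=\frac{\gamma^3}{4\ln k}.$$

Parts of weight at most $\eta$ will be finished by an exponential potential argument in the style of Raghavan [19].

**Lemma 4.** *Let $a\in\{1,2\}$. Tasks arrive one at a time and may depend on earlier answers. Task $i$ has a vector $\mu_i\in\mathbb R^k_{\ge0}$ with $\|\mu_i\|_1\le\eta$. It also has a routine that, given prices $q>0$, returns a solution whose length vector $v\ge 0$ satisfies $\langle q,v\rangle\le a\langle q,\mu_i\rangle$. With one call per task we can obtain solutions with*

$$\sum_i v_i\le a(1+5\gamma)\sum_i\mu_i+\gamma\mathbf 1 .$$

*Proof.* Put $\theta=(\ln k)/\gamma$ and $a'=a(1+5\gamma)$. Maintain $p_j=\exp\big(\theta\sum_i(v_{ij}-a'\mu_{ij})\big)$, where the sum is over finished tasks. If the next task has $\mu=0$, any prices give $v=0$. Otherwise use

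$$q=p+\frac{\gamma\langle p,\mu\rangle}{\eta}\mathbf 1.$$

Then $\langle q,\mu\rangle\le(1+\gamma)\langle p,\mu\rangle$. Therefore

$$\langle p,v\rangle\le a(1+\gamma)\langle p,\mu\rangle,\qquad \|v\|_1\le 4\eta/\gamma=\gamma/\theta .$$

Both $y=\theta v_j$ and $z=\theta a'\mu_j$ lie in $[0,\gamma]$, so $e^{y-z}\le1+(1+\gamma)y-(1-\gamma)z$. The change in $\sum_jp_j$ is thus at most

$$\theta\langle p,\mu\rangle\big(a(1+\gamma)^2-a'(1-\gamma)\big)<0.$$

Hence $p_j\le k$ at the end, which is the claim. The last inequality has slack, so polynomial precision suffices for the prices. ∎

---

**Algorithm 1** Rounding and splitting

**Input:** A requirement function $h$, and a cover $0\le x\le u$ with $\ell(x)\le\mathbf 1$.

1. **Initialize:** Set $F=\lfloor x\rfloor$, $m=0$ and $b=\mathbf 1-\ell(F)$. Replace $x$ by its fractional part. Form one part with function $h-d_F$ and one copy of each support edge.
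2. **For** $i=0,\dots,I-1$, where $I=\lceil\log_2(k/\eta)\rceil$:
   - (a) Divide the parts into at most $2^{i+1}$ groups, each of weight at most $k/2^i$.
   - (b) Replace $x$ by an extreme point of the following system: $0\le x\le1$ covers all parts, $\ell(x)\le b$, and every group has weight at most $k/2^i$.
   - (c) If some $x_e>1/2-\gamma$, move $e$ from its part to $F$ and subtract $d_{\{e\}}$ from that part's function. Subtract $(1/2-\gamma)\ell(e)$ from $b$, and return to (b).
   - (d) Split all parts by Theorem 3 and Lemma 3, and add the resulting vectors to $m$. Discard parts without support edges.
3. **Finish:** Cover the remaining parts by Lemma 4, with Jain's algorithm as the routine, and add these covers to $F$.
4. **Return** $(F,m)$.

---

**Theorem 4.** *For a requirement function given by an oracle, Algorithm 1 runs in time polynomial in the input size and $1/\gamma$. It returns a pair $(F,m)$ that covers $h$ and satisfies*

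$$F\le u,\qquad \ell(F)\le(2+11\gamma)\mathbf 1,\qquad m(V)\le D,$$

*where $D=O(k\log k/\gamma^4)$ depends only on $k$ and $\gamma$.*

*Proof.* After step (c), the old vector without its coordinate $x_e$ satisfies the new system. After step (d), Lemma 3 gives the same conclusion. So the system is always feasible, $b\ge0$, and the total weight is at most $k$.

By induction, every part has weight at most $k/2^i$ at the start of round $i$. For step (a), start with one group per part, and merge two groups whenever both have weight at most $k/2^{i+1}$. At most $2^{i+1}$ groups remain. The group constraints preserve the weight bound until step (d) halves it. After $I$ rounds every part has weight at most $\eta$, so Lemma 4 applies with $a=2$.

Applying Lemma 3 backwards through the rounds shows that $(F,m)$ covers $h$. At most one further copy of a fractional edge is bought, so $F\le u$.

The length bought in steps 1 and 2 is at most $(\mathbf 1-b)/(1/2-\gamma)\le2(1+5\gamma)(\mathbf 1-b)$, for the final $b$. Step 3 adds at most $2(1+5\gamma)b+\gamma\mathbf 1$. This gives the bound on $\ell(F)$.

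Round $i$ has at most $k+2^{i+1}$ side constraints, and each edge left out adds 2 to $m(V)$. Therefore

$$m(V)\le\frac{kI+2^{I+1}}{\gamma}=O\!\left(\frac{k\log k}{\gamma^4}\right).$$

Finally, an oracle call for any part takes at most $4^I=O(k^2/\eta^2)$ calls for $h$, so the running time is polynomial. ∎

Theorem 2 follows by taking $h=r$ and $\gamma=\varepsilon/20$.

**Proposition 1.**

1. *In Theorem 2, $k/3$ new links can be necessary, even if each edge belongs to only one budget.*
2. *Assume (2), and fix $\rho\ge1$ and $0<\zeta<1$. No deterministic polynomial time algorithm achieves violation $\rho$ with $k^{1-\zeta}$ new links, even when an integral solution within the budgets exists.*

*Proof.* For item 1, join $s$ and $t$ by $k=3q$ internally disjoint paths of three edges, and let $r(s,t)=q$. Budget $j$ counts the edges of path $j$ and equals 1. The vector $x=1/3$ satisfies (1). A multiset with violation below 3 contains no $s$–$t$ path, so it needs $q$ new links.

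For item 2, take a path instance with $k_0$ budgets. Form $M=\lfloor(2k_0)^{1/\zeta}\rfloor+1$ disjoint copies with separate budgets, so that $k=Mk_0$. The new links touch at most $2k^{1-\zeta}<M$ copies. Some copy is therefore solved with violation $\rho$ and no new link. This gives a constant-factor approximation for the path problem, contradicting [3]. ∎

## 4 A $(2+\varepsilon,2+\varepsilon)$ Bi-criteria Algorithm

In this section all $u_e=\infty$, and $H^*$ is a Steiner network with $\ell(H^*)\le\mathbf 1$. Distances are measured in $c$, so $c(H^*)\le k$.

A quantity is *bounded* if it is at most a computable function of $k$ and $\gamma$. To *guess* means to try all possibilities. We describe the run in which all guesses are correct. Other runs are stopped when they exceed its time bound, and every output is checked.

### 4.1 A single path

**Lemma 5.** *Let $b\in[0,3]^k$ and $0<\xi<1$, and suppose that some $s$–$t$ walk has length vector at most $b$. We can find an $s$–$t$ walk with length vector at most $b+\xi\mathbf 1$ in time $g_0(k,\xi)\cdot N^{O(1)}$, for a computable function $g_0$.*

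*Proof.* Let $\gamma'=\xi/20$, and let $\eta'$ be the corresponding value of $\eta$. Cut the walk by repeatedly removing a maximal prefix of $c$-length at most $\eta'/2$, and then one edge. This gives $p\le12k/\eta'+1$ pieces, each a *short piece* or a *single edge*.

Guess $p$, the kind of each piece, and its length vector rounded up to multiples of $\eta'/(2kp)$. Call the rounded vectors $\mu_i$. Then $\sum_i\mu_i\le b+\eta'\mathbf 1$, and $\|\mu_i\|_1\le\eta'$ for short pieces.

An ordered pair of vertices is *admissible* for piece $i$ if it is joined by an edge, or for a short piece by a unit flow, with length vector at most $\mu_i$. A reachability computation with $p$ layers finds consecutive admissible pairs leading from $s$ to $t$.

Apply Lemma 4 to the short pieces, with $a=1$ and shortest paths as the routine. The resulting walk has length vector at most $(1+5\gamma')(b+\eta'\mathbf 1)+\gamma'\mathbf 1\le b+\xi\mathbf 1$. ∎

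### 4.2 Clustering the terminals

**Lemma 6 (Bateni, Hajiaghayi and Marx [2]).** *Given a graph with edge lengths $c\ge0$ and vertex potentials $\phi\ge0$, we can find in polynomial time a subgraph $Y$ with $c(Y)\le2\sum_v\phi(v)$ and the following property. For every subgraph $H$ there is a vertex set $Q$ with $\phi(Q)\le c(H)$, such that any two vertices outside $Q$ that are connected in $H$ are connected in $Y$.*

Use Lemma 2 to compute a Steiner network $B$ with $c(B)\le2k$. Contract each component $K$ of $B$, give it potential $(k/\gamma)c(K)$, and apply Lemma 6. Call the components of $B\cup Y$ *clusters*. Each demand lies in one cluster, and the clusters have total length at most $2k+4k^2/\gamma$.

Let $B_C$ be the portion of $B$ in cluster $C$. Call $C$ *small* if $c(B_C)\le\gamma\eta/k$, and *large* otherwise. The number of large clusters is bounded.

**Claim 1.** *There are networks $H_C$ in $G$, each satisfying the demands of cluster $C$, such that $\sum_C\ell(H_C)\le(1+3\gamma)\mathbf 1$ and $c(H_C)\le\eta$ for all small $C$.*

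*Proof.* Take the set $Q$ given by Lemma 6 for $H^*$. Its components of $B$ have total length at most $\gamma$.

Let $H_C$ contain the components of $B_C$ that belong to $Q$. Add every component of $H^*$ that meets one of the other components of $B_C$. This network satisfies the demands of $C$. By Lemma 6, each component of $H^*$ is used for at most one cluster, so $\sum_C\ell(H_C)\le(1+\gamma)\mathbf 1$.

At most $2k/\eta$ small clusters have $c(H_C)>\eta$. For these, replace $H_C$ by $B_C$. This adds at most $2\gamma$. ∎

We can now solve the small clusters. Guess $b_0$, the vector $\sum_{C\text{ small}}\ell(H_C)$ rounded up to multiples of $\gamma$. One LP finds fractional solutions $x_C$ for their demands with $c(x_C)\le\eta$ and $\sum_C\ell(x_C)\le b_0$. Lemmas 2 and 4 round these to networks of total length at most

$$2(1+5\gamma)b_0+\gamma\mathbf 1. \tag{4}$$

It remains to serve the large clusters, if there are any. Let $T$ be their set of terminals, and let $H$ be the multiset union of their networks $H_C$. Then $\ell(H)\le(1+\gamma)\mathbf 1$ and $c(H)\le2k$.

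A *$\tau$-net* is a maximal subset of $T$ whose pairwise distances exceed $\tau$. A closed walk around a spanning tree of a cluster has at most twice the length of that cluster. Hence a $\tau$-net has bounded size whenever $1/\tau$ is bounded.

### 4.3 Regions, portals and wires

Let $D\ge1$ be the bound of Theorem 4 and put $\Delta=\gamma\eta/(kD)$. Compute a $\Delta$-net $z_1,\dots,z_t$, and set

$$\sigma_1=\frac{2kt}{\Delta},\qquad \tau=\frac{\gamma}{\sigma_1},\qquad \tau_0=\tau e^{-2k/\gamma},\qquad \sigma=\Big\lceil2\sigma_1+\frac{\gamma}{\tau_0}\Big\rceil .$$

The numbers $t$, $1/\tau_0$ and $\sigma$ are bounded, and $\tau\le\Delta$.

*Region* $G_i$ is a private copy of the subgraph induced by the ball of radius $5\Delta$ around $z_i$. Different regions are vertex-disjoint. Compute a $\tau_0$-net, and call the copies of its points in the regions *portals*.

A *wire* is an extra edge between two portals. It stands for a walk in $G$ between the corresponding vertices, and has the length vector of that walk. Any network of region edges and wires maps to $G$ with the same length vector and no loss of connectivity. Here we use edge duplication.

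**Claim 2.** *We can list polynomially many assignments, each sending every terminal to one of its copies, such that the following holds for one of them. There are multisets $H_i$ of edges of $G_i$ and a multiset $W$ of at most $\sigma$ wires that together satisfy all demands, and*

$$2\sum_i\ell(H_i)+\ell(W)\le2\ell(H)+24\gamma\mathbf 1 .$$

*Proof.* Choose $\rho_1$ uniformly in $[2\Delta,3\Delta]$. An edge $e$ crosses the ball of radius $\rho_1$ around a given $z_i$ with probability at most $c(e)/\Delta$. Fix $\rho_1$ so that at most $\sigma_1$ edges of $H$ cross any of these balls. The *cell* of a vertex is the least $i$ whose ball contains it. Assign each terminal to its copy in the region of its cell. As $\rho_1$ varies there are at most $t|V|+1$ assignments.

Next choose $\rho_2\in[\tau_0,\tau]$ with density $\gamma/(2k\rho_2)$. Call a vertex *near* if it is within distance $\rho_2$ of $T$. Every near vertex has a cell. For any edge $e$,

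$$\mathbb E\big[\rho_2\cdot[\,e\text{ has exactly one near end}\,]\big]\le\frac{\gamma\,c(e)}{2k}.$$

So we can fix $\rho_2$ such that at most $\gamma/\rho_2$ edges of $H$ have exactly one near end.

An edge of $H$ is *local* if both ends are near and have the same cell $i$. Put such an edge in $H_i$. Call all other edges *far*. The number $s$ of near ends of far edges is at most $2\sigma_1+\gamma/\rho_2$. Thus $s\le\sigma$ and $s\rho_2\le3\gamma$.

Consider one such end $v$, in cell $i$. There is a path of length at most $2\rho_2$ from $v$ to a portal, and this path lies in $G_i$. Add it to $H_i$. Prolong the far edge by a second copy of the path, and attach it to the portal instead of $v$.

This operation subdivides the far edge and then identifies some vertices, so it preserves connectivity. Altogether it adds at most $6\gamma$ to the local length and at most $6\gamma$ to the far length. The network now consists of the regions, the vertices that are not near, and the far edges.

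Double all far edges. Mader's theorem [16] applies to a vertex of positive even degree with no incident cut edge. It says that two incident edges can be split off while preserving all edge-connectivities between the other vertices. The far edges form a subgraph with even degrees, and splitting preserves this, so no far edge is ever a cut edge. We can therefore split off completely every vertex that is not near.

After deleting loops, at most $s$ wires remain. Their total length vector is at most twice that of the prolonged far edges. ∎

Guess the assignment. A demand is *crossing* if its ends lie in different regions. Its requirement is then at most $\sigma$. There may be many crossing demands, so we route them through a few representatives.

Compute a $\tau_1$-net, where $\tau_1=\min\{\Delta,\gamma/\sigma^3\}$. Order the two ends of each crossing demand. The *type* of $(a,b)$ consists of its requirement $r$, the regions of $a$ and $b$, and the point of this net closest to $a$. The number of types is bounded.

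For each type choose one demand $(a^*,b^*)$, and declare $a^*$ and $b^*$ to be portals. Replace every demand $(a,b)$ of that type by the three demands

$$(a,a^*),\qquad(a^*,b^*),\qquad(b^*,b),$$

each with requirement $r$, omitting pairs of equal vertices. The new demands imply the old ones, because $r$-edge-connectivity is transitive. Every new demand lies within one region or joins two portals.

**Claim 3.** *After adding edges of total $c$-length at most $4\gamma$ to the $H_i$, the network of Claim 2 satisfies the new demands.*

*Proof.* Fix $r\le\sigma$, and consider the classes of pairwise $r$-edge-connected vertices. We first show that at most $2\sigma$ classes contain a crossing demand of requirement $r$.

Take one vertex from each such class, and take a Gomory–Hu tree [7] for these vertices. It partitions the vertex set into blocks, one per class, and each tree edge defines a cut with at most $r-1$ edges. Such a cut splits no class, so each class lies in its block.

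At least half of the blocks have tree degree at most 2. At most $2(r-1)$ edges leave such a block. Hence one of the $r$ edge-disjoint paths for its crossing demand stays inside the block, and that path contains a wire. The blocks are disjoint, which proves the bound.

Now, whenever $a$ and $a^*$ are in different classes, add $r$ copies of a shortest path between them. This path has length at most $2\tau_1$ and lies in their region. Each addition merges two of the classes just counted. Over all $r$, the added length is at most $\sigma\cdot2\sigma\cdot\sigma\cdot2\tau_1\le4\gamma$. Afterwards $a,b,a^*,b^*$ are in one class. ∎

### 4.4 Solving the regions one at a time

Guess the ends of the wires. For each $i$ guess $b_i$, the vector $\ell(H_i)$ rounded up to multiples of $\gamma/(kt)$. Then $\sum_{i\ge1}\|b_i\|_1\le4k$.

We compute networks $F_1,\dots,F_t$ in the regions, maintaining the following property.

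**Invariant.** *Before region $i$ is processed, $F_1,\dots,F_{i-1},H_i,\dots,H_t$ and $W$ together satisfy the new demands.*

Let $V_i$ be the vertex set of region $i$, and let $P_i$ be its set of portals. Let $J$ be the network in the invariant without $H_i$. Let $\hat r(S)$ be the largest new demand separated by $S$. For $Z\subseteq V_i$ define

$$h_i(Z)=\max\{\hat r(S)-d_J(S):\ S\cap V_i=Z\}.$$

A multiset $F_i$ of edges of $G_i$ preserves the invariant exactly when it covers $h_i$. In particular $H_i$ covers $h_i$, so $h_i(\emptyset)=0$. The function $h_i$ is symmetric, and by Lemma 1 it is a requirement function.

Although $h_i$ depends on the unknown networks $H_{i+1},\dots,H_t$, it can be guessed. Let $r_i(Z)$ be the largest new demand with both ends in $V_i$ that $Z$ separates, or 0 if there is none.

**Claim 4.** *There are integer-valued functions $\alpha,\beta:2^{P_i}\to[-\sigma,\sigma]$ such that*

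$$h_i(Z)=\max\{r_i(Z)-\alpha(Z\cap P_i),\ \beta(Z\cap P_i)\}.$$

*Proof.* Write $\hat r(S)=\max\{r_i(S\cap V_i),r'(S)\}$, where $r'$ accounts for all other demands. Both $r'(S)$ and $d_J(S)$ depend on $S\cap V_i$ only through $S\cap P_i$. The formula therefore holds with

$$\alpha(X)=\min_{S\cap P_i=X}d_J(S),\qquad \beta(X)=\max_{S\cap P_i=X}\big(r'(S)-d_J(S)\big).$$

Taking $S=X$ gives $0\le\alpha\le\sigma$ and $\beta\ge-\sigma$.

For the upper bound on $\beta$, recall that crossing demands are at most $\sigma$. Suppose that $S$ separates a demand of requirement $r$ inside another region. Then $S\setminus V_i$ also separates it and is not crossed by $H_i$. The invariant gives $r\le d_J(S\setminus V_i)\le d_J(S)+\sigma$. Hence $\beta\le\sigma$. ∎

There are boundedly many pairs $(\alpha,\beta)$, so we guess them. An oracle for $h_i$ then enumerates $Z\cap P_i$ and computes minimum cuts. Since $H_i$ covers $h_i$, an LP finds a fractional cover $x$ with $\ell(x)\le b_i$. We round it in one of two ways.

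- If $\|b_i\|_1\le\eta$, the region is *light*. It becomes the next task of Lemma 4, with Jain's algorithm as the routine. All light regions share one run of that lemma.
- Otherwise the region is *heavy*. Run Algorithm 1 with budgets $b_i$ to obtain $(F,m)$. For every $v$, add $m(v)$ copies of a shortest path from $v$ to $z_i$.

In both cases the resulting $F_i$ covers $h_i$, so the invariant is preserved.

---

**Algorithm 2** Multi-budgeted SND with edge duplication

1. Compute the clusters and solve the small ones, as in Section 4.2.
2. Build the regions. Guess the assignment of terminals, and replace the crossing demands.
3. Guess the ends of the wires and the vectors $b_1,\dots,b_t$.
4. **For** $i=1,\dots,t$: guess $\alpha$ and $\beta$, and compute a cover $F_i$ of $h_i$.
5. Guess the length vector of each wire, rounded up to multiples of $\gamma/\sigma$. Find a walk for it by Lemma 5 with $\xi=\gamma/\sigma$.
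6. **Return** the multiset union in $G$ of everything computed in steps 1, 4 and 5, excluding the auxiliary networks $B$ and $Y$.

---

*Proof of Theorem 1.* After the last region, the invariant says that the $F_i$ and the wires satisfy the new demands. This depends only on the ends of the wires, so the walks of step 5 can replace them. Each wire has length vector at most $2(1+7\gamma)\mathbf 1$, so Lemma 5 applies. The output is therefore a Steiner network.

There are at most $4k/\eta$ heavy regions. The paths added to their centers have total $c$-length at most

$$\frac{4k}{\eta}\cdot D\cdot5\Delta=20\gamma .$$

By Lemma 4 and Theorem 4, the regions contribute at most $(2+11\gamma)\sum_{i\ge1}b_i+21\gamma\mathbf 1$. The wires contribute at most $\ell(W)+2\gamma\mathbf 1$. By Claims 2 and 3, the sum of these two vectors is at most $2\ell(H)+O(\gamma)\mathbf 1$.

Adding (4) and using Claim 1, the output has length vector at most $(2+O(\gamma))\mathbf 1$, where the hidden constant is absolute. Choose $\gamma$ to be a small constant multiple of $\varepsilon$.

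There are at most $t|V|+1$ assignments. All other guesses together have boundedly many outcomes. Each run takes a bounded multiple of a fixed polynomial in $N$. ∎

**Corollary 1.** *Minimum-cost SND with edge duplication and $k$ budgets has a $(2+\varepsilon,2+\varepsilon)$ bi-criteria approximation algorithm with running time $g(k,\varepsilon)\cdot N^{O(1)}$, for a computable function $g$.*

*Proof.* Treat the cost as one more budget. For its value, try 0 and the polynomially many relevant powers of $1+\varepsilon/5$. Run Theorem 1 with accuracy $\varepsilon/5$, and keep the cheapest successful output. ∎

## 5 Conclusions

The extreme points of the budgeted Steiner Network LP need not have a large coordinate, but without one they have a small separator made of tight cuts. This preserves Jain's factor, up to $\varepsilon$, for any number of budgets, at the price of a near-linear number of missing links. With edge duplication the missing links can be removed in fixed-parameter time.

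We have not obtained exact feasibility when the number of copies of an edge is limited. Section 4 uses duplication to make private copies of the regions and to build the missing links. Whether Theorem 1 holds for $u_e=1$ and arbitrary requirements is left open. Our function $g$ is also very large, and a singly exponential dependence on $k$ would be of interest.
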